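\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\X{\mathcal{X}}
\def\tmix{t_{\rm mix}}
\def\gB{g_{\rm B}}
\def\gM{g_{\rm M}}

\begin{document}

\title{Mixing times of Barker's and Metropolis algorithms\\ can differ exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed proposal, the asymptotic variances of Barker's and Metropolis algorithms agree up to a factor of about two. We show that their mixing times are not comparable, even for single-site updates of Ising models. For any two acceptance functions that are not proportional, taken in either order, we construct Ising models on $n$ spins on which one algorithm mixes in $O(n\log n)$ steps, while the other needs $e^{cn}$ steps from almost every starting point. When the total interaction at each spin is bounded, the ratio can still be of order $n/\log^2 n$, which for Barker's rule is optimal up to the logarithms.
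\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\pi$ be a strictly positive distribution on $\X=\{0,1\}^V$, where $V$ is a set of $n$ spins. A single-site MCMC algorithm picks $v\in V$ uniformly, proposes the configuration $x^v$ obtained from $x$ by flipping $v$, and accepts it with probability $g(\pi(x^v)/\pi(x))$. We call $g:(0,\infty)\to(0,1]$ an \emph{acceptance function} if it is nondecreasing and $g(r)=rg(1/r)$. The resulting kernel $P_g$ is $\pi$-reversible. The classical choices are
\[
\gM(r)=\min\{1,r\}\qquad\text{and}\qquad \gB(r)=\frac{r}{1+r},
\]
due to Metropolis et al.\ \cite{Met} and Barker \cite{Bar}. On $\X$, Barker's algorithm is also the random scan Gibbs sampler, or Glauber dynamics \cite{Gla}.

Write $\sigma^2_{f,P}$ for the asymptotic variance of the ergodic averages of $f$ under $P$. The basic comparison of the two algorithms is due to Peskun (first inequality) and to {\L}atuszy\'nski and Roberts (second inequality). It rests on the bounds $\gM/2\le\gB\le\gM$.

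\begin{theorem}[\cite{Pes,LR}]\label{thm:LR}
For every $\pi$ and $f$,
\[
\sigma^2_{f,P_{\gM}}\;\le\;\sigma^2_{f,P_{\gB}}\;\le\;2\sigma^2_{f,P_{\gM}}+{\rm Var}_\pi f .
\]
\end{theorem}

This is the usual justification for exchanging one rule for the other, for instance in exact inference with intractable likelihoods \cite{GLR}. Optimal scaling leads to a similar conclusion \cite{AVLR}, and the eigenvalues of single-site dynamics are compared in \cite{FSHS}. We ask whether the exchange is equally harmless for burn-in, as measured by the mixing time
\[
\tmix(P)=\min\big\{t:\ \max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le 1/4\big\}.
\]

The answer is negative already for \emph{Ising models}, that is, for
\[
\pi(x)\propto e^{\Psi(x)},\qquad \Psi(x)=\sum_{\{v,v'\}}J_{vv'}x_vx_{v'}+\sum_v h_vx_v .
\]
Let $g_1$ and $g_2$ be any two acceptance functions that are not proportional. In Section~\ref{sec:exp} we construct Ising models with
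\[
\tmix(P_{g_2})=O(n\log n)\qquad\text{and}\qquad \tmix(P_{g_1})\ge e^{cn}.
\]
So Barker's algorithm can be exponentially slower than Metropolis. It can also be exponentially faster, although it is worse in Peskun's ordering. Near-periodicity of Metropolis plays no role here, since the result applies equally to its lazy versions.

These models have large coefficients. The \emph{width} of an Ising model is $\max_v(|h_v|+\sum_{v'}|J_{vv'}|)$, and bounded width corresponds to a fixed temperature. In Section~\ref{sec:bdd} we construct models of bounded width with
\[
\tmix(P_{g_2})=O(n\log n)\qquad\text{and}\qquad \tmix(P_{g_1})\ge cn^2/\log n .
\]
Thus, even at fixed temperature, mixing in $O(n\log n)$ steps depends on the acceptance rule. Section~\ref{sec:upper} gives upper bounds which show that both results are close to the worst possible.

The closest earlier work concerns the sensitivity of mixing times. Ding and Peres \cite{DP} found graphs of bounded degree on which a bounded change of the edge weights changes the order of the mixing time. Hermon and Peres \cite{HP} obtained the optimal factor in that setting; see \cite{Her,HK} for uniform mixing and for Cayley graphs. In these papers both the graph and the perturbation are designed for the purpose. Here both are prescribed, and only the coefficients of a quadratic energy may be chosen. From \cite{DP} we borrow the principle that a law of large numbers can turn a small change of rates into a change of route. As far as we know, no unbounded separation between Barker's algorithm and lazy Metropolis was known for Ising models.

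Both constructions work in the same way. One part of the system descends slowly in energy. A second part, built in Section~\ref{sec:det}, uses this motion to measure the relaxation rate of a single spin, and so recognises the acceptance function. If it recognises $g_2$, a third part opens a short route to equilibrium.

\section{Telling two acceptance functions apart}\label{sec:det}

Until Section~\ref{sec:upper}, $g_1$ and $g_2$ are fixed and not proportional. Constants depend only on them. \emph{With high probability} (whp) means with probability tending to one as $n\to\infty$, uniformly in the initial state whenever that state is arbitrary.

\subsection{Continuous time and block averages}

For an acceptance function $g$ put $\gamma(s)=g(e^s)/g(\infty)$. We write $\gamma_i$ when $g=g_i$. The function $\gamma$ is nondecreasing and $e^{-s}\gamma(s)=\gamma(-s)$ is nonincreasing. Hence $\gamma$ is Lipschitz and
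\begin{equation}\label{eq:gamma}
0\le\gamma'(s)\le\gamma(s)\le\min\{1,e^s\},\qquad \gamma(\infty)=1 .
\end{equation}
The \emph{field} at spin $v$ is $F_v(x)=h_v+\sum_{v'}J_{vv'}x_{v'}$. It \emph{points} to $1$ if it is positive and to $0$ if it is negative.

We perform the steps of $P_g$ at the times of a Poisson process of rate $n/g(\infty)$, and denote the resulting process by $x(t)$. Spin $v$ then flips from $0$ to $1$ at rate $\gamma(F_v)$, and from $1$ to $0$ at rate $\gamma(-F_v)$. Two copies are \emph{coupled} if they use the same Poisson process, update the same spin, and draw its new values from a maximal coupling. Coupled copies stay together once they meet.

\begin{lemma}\label{lem:red}
Let $G\subseteq\X$ and $T\ge1$, both depending on $n$, and assume the following.
\begin{itemize}
\item[(i)] Under $g_2$ there is $t_n=O(\log n)$ such that, from arbitrary initial states, whp $x(t_n)\in G$ and two coupled copies agree at time $t_n$.
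\item[(ii)] Under $g_1$, started at $x^0$, whp $x(t)\notin G$ for all $t\le T$.
\end{itemize}
Then $\tmix(P_{g_2})=O(n\log n)$, and $\|P_{g_1}^t(x^0,\cdot)-\pi\|_{\rm TV}\to1$ uniformly in $t\le nT/2$.
\end{lemma}

\begin{proof}
Whp only $O(n\log n)$ steps are made by time $t_n$, so the first claim follows from the coupling inequality. Starting the $g_2$ process from $\pi$ shows that $\pi(G)\to1$. Whp at least $nT/2$ steps are made by time $T$, which gives the second claim.
\end{proof}

A \emph{block} is a set $B$ of $k$ spins. Its average $y=k^{-1}\sum_{v\in B}x_v$ has \emph{drift}
\[
\beta=\frac1k\sum_{v\in B}\big[(1-x_v)\gamma(F_v)-x_v\gamma(-F_v)\big].
\]
The drift of an affine combination of block averages is defined by linearity. A block is \emph{$\theta$-regular on $[0,T]$} if
\[
\Big|y(t)-y(s)-\int_s^t\beta(u)\,du\Big|\le\theta\qquad\text{whenever }0\le s\le t\le\min\{s+1,T\}.
\]
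The next lemma is a standard fluid approximation (cf.\ \cite{DN}).

\begin{lemma}\label{lem:block}
Let $0<\theta\le1$.
\begin{itemize}
\item[(i)] In any model and from any initial state, a block fails to be $\theta$-regular on $[0,T]$ with probability at most $2(T+1)e^{-\theta^2k/32}$.
\item[(ii)] Let $y$ be an affine combination of averages of $\theta$-regular blocks, with coefficients of total absolute value $A$. If $\lambda>0$ and the drift of $y$ is at most $\lambda(a-y)$ on $[s,t)$, then
\[
y(t)\le a+(y(s)-a)e^{-\lambda(t-s)}+\frac{2A\theta}{1-e^{-\lambda}} .
\]
The symmetric statement holds for lower bounds.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M(t)=y(t)-y(0)-\int_0^t\beta$. In (i), the process $ky$ makes jumps $\pm1$ at total rate at most $k$. So $\exp\{\lambda kM(t)-\lambda^2kt\}$ is a supermartingale for $|\lambda|\le1$. Taking $\lambda=\pm\theta/8$, the maximal inequality gives
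\[
\mathbb P\Big(\sup_{j\le t\le j+2}|M(t)-M(j)|>\theta/2\Big)\le2e^{-\theta^2k/32}.
\]
Sum this over the integers $0\le j\le T$.

In (ii), variation of constants gives the stated bound with last term $\int_s^te^{-\lambda(t-u)}\,dM(u)$. Cut $[s,t]$ into unit intervals, starting from $t$. Integration by parts bounds the contribution of the $j$-th interval, $j\ge0$, by $2A\theta e^{-\lambda j}$.
\end{proof}

\subsection{The detector}

A spin whose field is $\alpha$ or $-\alpha$ relaxes at rate $\gamma(\alpha)+\gamma(-\alpha)=(1+e^{-\alpha})\gamma(\alpha)$. Since $\gamma_1\ne\gamma_2$, we can fix $\alpha>0$ such that the numbers
\[
\rho_i=(1+e^{-\alpha})\gamma_i(\alpha)\in(0,2),\qquad i=1,2,
\]
are different. In a very strong field, on the other hand, the rate is close to $1$ for both rules. We use spins in strong fields to imitate the rate $\rho_1$, and compare the imitation with spins in fields $\pm\alpha$.

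Let $c_1,\dots,c_k$ be \emph{inputs}, each an affine function of spins already present. A \emph{detector} consists of new spins $b_l$ and $a_{j,l}$, where $1\le l\le k$ and $1\le j\le m$. With $a_{0,l}=c_l$, it adds to $\Psi$ the quadratic polynomial
\[
\Psi_D=\sum_{l=1}^k\Big[\alpha(2c_l-1)b_l+W\sum_{j=1}^m3^{m-j}(2a_{j-1,l}-1)a_{j,l}\Big].
\]
The coefficient of $c_l$ in $\Psi_D$ always lies in $[0,W_0]$, where $W_0=2\alpha+3^mW$. Let $\bar b$, $\bar a_j$ and $\bar c$ be the averages over $l$, so that the detector has $m+1$ blocks. With $\mu=1/(1+e^\alpha)$, define
\[
\xi=\frac{\bar b-\mu}{1-2\mu},\qquad \hat\xi=\sum_{j=1}^m\rho_1(1-\rho_1)^{j-1}\bar a_j,\qquad z=\xi-\hat\xi .
\]
The detector is \emph{at rest} if all its spins $a_{j,l}$, $j\ge 1$, vanish and $|\bar b-\mu|\le1/k$. In that case $z=O(1/k)$.

\begin{lemma}\label{lem:det}
There are constants $m,W$ and $\delta,\tau,\kappa,\theta_0\in(0,1/2)$ with the following property. Suppose that on $[0,T)$ the inputs take values in $\{0,1\}$, and that terms other than $\Psi_D$ change the field at each detector spin by at most $\kappa$. Suppose also that the blocks of the detector are $\theta_0$-regular on $[0,T]$.
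\begin{itemize}
\item[(i)] Under $g_1$, if $|z(0)|\le\delta/4$, then $|z|\le\delta/2$ on $[0,T]$.
\item[(ii)] Under $g_2$, let $T=5$, and assume that the integrals of $\bar c$ over two unit subintervals of $[0,4]$ differ by at least $1/10$. Then $z\ge\delta$ throughout, or $z\le-\delta$ throughout, some subinterval of $[0,5]$ of length $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the largest of
\[
|1-\rho_1|^m,\quad \kappa,\quad \theta_0,\quad e^{1-W},\quad 1-\gamma_1(W-1),\quad 1-\gamma_2(W-1).
\]
It can be made as small as we wish. The sum $\sum_j\rho_1|1-\rho_1|^{j-1}$ converges, so the implicit constants below do not depend on $m,W,\kappa$ or $\theta_0$.

In the field $\alpha(2c_l-1)$, spin $b_l$ has drift $\rho_i\big(\mu+(1-2\mu)c_l-b_l\big)$ under $g_i$. Since $\gamma_i$ is Lipschitz,
\begin{equation}\label{eq:xi}
\text{drift of }\xi=\rho_i(\bar c-\xi)+O(\varepsilon)\qquad\text{under }g_i .
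\end{equation}
The field at $a_{j,l}$ has size at least $W-1$ and points to the value of $a_{j-1,l}$. So $\bar a_j$ has drift $\bar a_{j-1}-\bar a_j+O(\varepsilon)$ under either rule. Moreover,
\[
\sum_{j=1}^m\rho_1(1-\rho_1)^{j-1}(\bar a_{j-1}-\bar a_j)=\rho_1(\bar c-\hat\xi)-\rho_1(1-\rho_1)^m\bar a_m .
\]
Therefore
\begin{equation}\label{eq:xihat}
\text{drift of }\hat\xi=\rho_1(\bar c-\hat\xi)+O(\varepsilon)\qquad\text{under both rules.}
\end{equation}

Under $g_1$ the drift of $z$ is $-\rho_1z+O(\varepsilon)$, whatever the inputs do. Lemma~\ref{lem:block}(ii) gives
\begin{equation}\label{eq:quiet}
|z(t)|\le|z(0)|+O(\varepsilon).
\end{equation}

Under $g_2$ the drift of $z$ is $(\rho_2-\rho_1)(\bar c-\xi)-\rho_1z+O(\varepsilon)$. Suppose that $|z|\le2\delta$ on $[0,4]$. By regularity, $\int_s^t(\bar c-\xi)=O(\delta+\varepsilon)$ for all $0\le s\le t\le4$. Then \eqref{eq:xi} gives $\xi(t)=\xi(0)+O(\delta+\varepsilon)$ on $[0,4]$. Consequently the integral of $\bar c$ over every unit subinterval of $[0,4]$ equals $\xi(0)+O(\delta+\varepsilon)$.

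Fix $\delta$ so small that this contradicts the assumption of (ii) whenever $\varepsilon\le\delta$. Then $|z(t_0)|>2\delta$ for some $t_0\le4$. The drift of $z$ is bounded, so $|z(t)-z(t_0)|=O(\tau+\varepsilon)$ on $[t_0,t_0+\tau]$. Taking $\tau$ and $\varepsilon$ small compared with $\delta$ proves (ii). By \eqref{eq:quiet} it also proves (i).
\end{proof}

\begin{example}
Let $g_1=\gB$, $g_2=\gM$ and $\alpha=\log2$. Then $\rho_1=1$, $\rho_2=3/2$ and $z=3\bar b-1-\bar a_1$. Start the detector at rest with all inputs equal to $1$, and ignore the error terms. Barker's rule gives $z\equiv0$. The Metropolis rule gives $z(t)=e^{-t}-e^{-3t/2}$, which rises to $4/27$ and returns to $0$. The signal is transient, as it must be, because the two chains have the same stationary distribution.
\end{example}

\section{An exponential gap}\label{sec:exp}

\begin{theorem}\label{thm:exp}
Let $g_1$ and $g_2$ be acceptance functions that are not proportional. There are constants $c,C>0$ and, for arbitrarily large $n$, Ising models on $n$ spins with coefficients of size $e^{O(n)}$ such that
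\[
\tmix(P_{g_2})\le Cn\log n\qquad\text{and}\qquad\tmix(P_{g_1})\ge e^{cn}.
\]
\end{theorem}

\begin{remark}
The upper bound must hold from every initial state, including all the states visited by the slow chain. The detector therefore needs an input that keeps changing throughout the slow descent.
\end{remark}

This input is supplied by a counter. Quadratic energies with exponentially long forced descents are known from the theory of local search \cite{SY,MT}. We need the additional properties (c) and (d) below, so we give a direct construction.

\begin{lemma}\label{lem:counter}
For every $N$ there is a quadratic polynomial $\Psi_C$ in $6N$ spins, with coefficients of size $e^{O(N)}$, and a set of \emph{good} configurations, one of which is called \emph{final}, such that the following hold.
\begin{itemize}
\item[(a)] In a good configuration that is not final, one flip, called the \emph{move}, increases $\Psi_C$ by at least $1$ and leads to a good configuration. Every other flip from a good configuration decreases $\Psi_C$ by at least $1$.
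\item[(b)] From some good configuration it takes at least $2^N$ moves to reach the final one.
\item[(c)] There is an affine function $\chi$, in which every spin has coefficient $0$ or $\pm1$, with values in $\{0,1\}$ on good configurations. From any good configuration that is not final, $\chi$ changes within five moves.
\item[(d)] There are $O(N)$ patterns, each prescribing at most $18$ spins, such that a configuration is good and not final if and only if it matches none of them.
\end{itemize}
\end{lemma}

\begin{proof}
We use digits $p_1,\dots,p_N\in\{0,\dots,6\}$, coded by spins $x_{j,i}=\mathbf 1\{i\le p_j\}$, $1\le i\le6$. On valid codes every function of one digit is affine in the spins, so every function of two digits is quadratic. A flip either changes one digit by $\pm1$ or produces an invalid code.

The \emph{direction} of digit $j$ is $d_j=+1$ if $j<N$ and $p_{j+1}\in\{2,3,4\}$, and $d_j=-1$ otherwise. For $j\ge2$ consider the constraint
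\begin{equation}\label{eq:constr}
p_j\in\{0,6\}\ \Rightarrow\ p_{j-1}=0,\qquad\qquad p_j=3\ \Rightarrow\ p_{j-1}=6 .
\end{equation}
Define
\[
\Psi_C=\sum_{j=1}^N13^jd_jp_j-13^{N+1}\,\#\{j:\eqref{eq:constr}\text{ fails}\}-M_0\sum_{j=1}^N\sum_{i=1}^5(1-x_{j,i})x_{j,i+1}.
\]
Here the first two terms are extended to quadratic polynomials in the spins. The constant $M_0=e^{O(N)}$ is so large that every flip from a valid code to an invalid one decreases $\Psi_C$ by at least $1$.

A step of digit $j$ changes the $j$-th term of the first sum by $\pm13^j$, and the preceding term by at most $12\cdot13^{j-1}$. Suppose that all the constraints hold. Then a step increases $\Psi_C$ by at least $1$ if it is in direction $d_j$ and preserves the constraints. Otherwise it decreases $\Psi_C$ by at least $1$.

Call digit $j$
\begin{align*}
\text{\emph{done}}\quad&\text{if }(d_j,p_j)\in\{(+1,6),(-1,0)\},\\
\text{\emph{waiting}}\quad&\text{if }(d_j,p_j)\in\{(+1,2),(+1,5),(-1,4),(-1,1)\}.
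\end{align*}
Two facts follow by inspection. First, a step in direction $d_j$ lands in $\{0,3,6\}$ exactly when digit $j$ is waiting, and then \eqref{eq:constr} holds after the step exactly when digit $j-1$ is done. Second, if a step in direction $d_j$ changes $d_{j-1}$, then digit $j$ is waiting after the step.

A configuration is \emph{good} if its code is valid and, for each $j\ge2$, digit $j$ is waiting or digit $j-1$ is done. Good configurations satisfy \eqref{eq:constr}. No digit is both done and waiting, so the done digits form an initial segment. The \emph{final} configuration is the one in which all digits are done, namely $p\equiv0$. It is the only good configuration with $p_N=0$.

In any other good configuration, let $j^*$ be the lowest digit that is not done. The digits below $j^*$ cannot step in their direction. The digits above $j^*$ are waiting, and by the first fact their steps would violate \eqref{eq:constr}. The step of $j^*$ preserves constraint $j^*$ by the first fact. It preserves constraint $j^*+1$ because a waiting digit does not lie in $\{0,3,6\}$. After this step the digits above $j^*$ are still waiting, and those below $j^*-1$ are still done. By the second fact, digit $j^*$ is waiting or digit $j^*-1$ is still done. So the new configuration is good, which proves (a).

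For (b), start with $p_N=6$ and all other digits $0$. Whenever digit $j$ travels from one end of its range to the other, it passes through $3$. By \eqref{eq:constr}, digit $j-1$ meanwhile travels from $0$ to $6$ and back. Hence digit $1$ makes at least $6\cdot2^{N-1}$ steps.

For (c), put $\chi=\sum_j(-1)^{j-1}(1-x_{j,1}+x_{j,6})$. By \eqref{eq:constr}, the digits lying in $\{0,6\}$ form an initial segment $1,\dots,\ell$, and $\chi$ is the parity of $\ell$. We have $j^*\in\{\ell,\ell+1\}$. A move that leaves $\chi$ unchanged is therefore a step of digit $\ell+1$ inside $\{1,\dots,5\}$. Consecutive moves of this kind have the same direction, so there are at most four of them. None of them leads to the final configuration.

For (d), list the patterns $(x_{j,i},x_{j,i+1})=(0,1)$, the code of $p_N=0$, and the valid codes of up to three consecutive digits that violate the definition of a good configuration.
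\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\emph{The model.} Take the counter of Lemma~\ref{lem:counter} and one detector with $k=N$, all of whose inputs equal $\chi$. These spins form the \emph{machine}, with polynomial
\[
\Psi_0=(W_0+2)N\,\Psi_C+\Psi_D .
\]
The detector changes the field at a counter spin by at most $NW_0$. So, for large $N$ and while the counter is good, its move has rate in $[1/2,1]$ and its other flips have total rate at most $6Ne^{-2N}$.

The \emph{alarms} are the affine functions $z-\delta$ and $-z-\delta$ and, for each pattern in Lemma~\ref{lem:counter}(d), minus the number of spins that disagree with the pattern. Add a spin $r_\phi$ for each alarm $\phi$, and one further spin $r_0$. We call these the \emph{triggers}. The total number $n$ of spins is of order $N$. Let
\[
\Psi=\Psi_0+N\sum_\phi r_\phi\,\phi+r_0\Big[(n+1)M\Big(2\sum_\phi r_\phi-1\Big)-M\sum_{v\in\text{machine}}x_v\Big],
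\]
where $M=e^{O(N)}$ exceeds by $N$ the width of the first two terms. Let $x^*$ be the configuration in which all triggers are $1$ and all machine spins are $0$. The construction has two properties.
\begin{itemize}
\item[(A)] While all triggers are $0$, the machine evolves according to $\Psi_0$ alone. Trigger $r_\phi$ turns on at rate $\gamma(N\phi)$, and $r_0$ at rate at most $e^{-N}$.
\item[(B)] If some $r_\phi=1$, the field at $r_0$ is at least $N$. If $r_0=1$, every other spin has a field of size at least $N$ pointing to its value in $x^*$.
\end{itemize}
We check the hypotheses of Lemma~\ref{lem:red} with $G=\{x^*\}$.

\emph{Slow mixing under $g_1$.} In the initial state $x^0$, let the counter be as in Lemma~\ref{lem:counter}(b), the detector at rest, and all triggers $0$. Let $T=e^{c_0N}$ with $0<c_0<\min\{\theta_0^2/32,\delta/2\}$, and run the machine alone up to time $T$.

Whp the counter makes only moves, and fewer than $2^N$ of them. Whp the detector is $\theta_0$-regular, by Lemma~\ref{lem:block}(i). On these events no pattern is matched, and Lemma~\ref{lem:det}(i) shows that every alarm stays at or below $-\delta/2$. By (A), the probability that a trigger turns on before time $T$ is $o(1)+O(NTe^{-N\delta/2})=o(1)$. So whp $x^*$ is not visited.

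\emph{Fast mixing under $g_2$.} We claim that from any state, with probability bounded away from zero, some trigger is on at some time in $[0,5]$. We may assume that all triggers start at $0$. By (A) it suffices to show that, for the machine alone and with probability bounded away from zero, some alarm is nonnegative on a subinterval of length $\tau$. During that interval its trigger turns on at rate at least $\gamma_2(0)$.

Suppose that the counter initially matches a pattern. With probability at least $e^{-18}$, none of the spins of that pattern flips in $[0,1]$, and its alarm stays at $0$.

Otherwise the counter is good and not final. By Lemma~\ref{lem:counter}(c), the following event has probability bounded away from zero. No move occurs in $[0,1]$, the moves in $[1,2]$ are exactly those up to and including the first change of $\chi$, and no move occurs in $[2,3]$. In addition, whp the counter stays good and the detector is $\theta_0$-regular on $[0,5]$. Lemma~\ref{lem:det}(ii), applied to the intervals $[0,1]$ and $[2,3]$, now proves the claim.

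A trigger turns off at rate at most $1$. So, by (B), once a trigger is on, there is a probability bounded away from zero that $r_0$ and some $r_\phi$ are on together within one more unit of time. By the Markov property, whp this happens before time $\log n$.

From then on every field has size at least $N$ and points to $x^*$. Whp no spin flips against its field in the next $O(\log n)$ units of time, and each spin that differs from $x^*$ is corrected at rate at least $1/2$. Hence whp $x(5\log n)=x^*$, whatever the initial state. In particular, two coupled copies agree at that time whp. Lemma~\ref{lem:red} completes the proof.
\end{proof}

The slow chain need not be started at a special point.

\begin{corollary}\label{cor:typical}
The models in Theorem~\ref{thm:exp} can be chosen so that, for all but $o(2^n)$ initial states $x$,
\[
\|P_{g_1}^t(x,\cdot)-\pi\|_{\rm TV}=1-o(1)\qquad\text{for all }t\le e^{cn}.
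\]
\end{corollary}

\begin{proof}
Call the spins used so far \emph{old}. Let $H\ge N$ bound the width of $\Psi$, and let $D$ be the Hamming distance between the old spins and $x^0$, which is an affine function. Add spins $q$ and $u_l,u'_l$, $1\le l\le N$, together with the terms
\[
q\Big[H_1\Big(2\sum_lu_l-1\Big)-2HD\Big]+\sum_l\big[3H_1u_l(2u'_l-1)+(5-6H_1)u'_l\big].
\]
Here $H_1=2(n+1)H$, and $n$ now counts all spins. The following fields have size at least $N$.
\begin{itemize}
\item The field at $u_l$, which points to $u'_l$.
\item The field at $u'_l$ when $u_l=0$, which points to $0$.
\item The field at $q$, which points to $\max_lu_l$.
\item The fields at the old spins when $q=1$, which point to $x^0$.
\end{itemize}
Whp no spin flips against one of these fields before time $e^{c_0N}$, and we work on this event. The state $(0,0)$ is then absorbing for each pair $(u_l,u'_l)$, and the state $(0,1)$ is never entered. When $u_l=1$, the field at $u'_l$ equals $5$.

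Under $g_2$, each pair is absorbed within one unit of time with probability bounded away from zero. So whp all new spins are $0$ after time $O(\log n)$, and the old spins then evolve as before. Thus Lemma~\ref{lem:red}(i) holds, with $x^*$ extended by zeros.

Under $g_1$, start from a uniformly random state. Each pair starts at $(1,1)$ with probability $1/4$ and leaves this state at rate at most $e^{-5}$. Since $10e^{-5}<1$, whp some pair stays there until time $10\log n$. By that time, whp, no pair is at $(0,1)$, $q=1$, and the old spins equal $x^0$. They remain at $x^0$ until $q$ returns to $0$, which happens only after all pairs are absorbed. From then on they evolve as in Theorem~\ref{thm:exp}.

So whp $x^*$ is avoided up to time $e^{c_0N}$. By Markov's inequality, the same holds from all but a vanishing fraction of the initial states. Now apply Lemma~\ref{lem:red}.
\end{proof}

\section{Interactions of bounded strength}\label{sec:bdd}

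For the next result we impose a mild condition on the fast rule:
\begin{equation}\label{eq:reg}
\operatorname*{ess\,sup}_{s\ge\Lambda}\ s\,\gamma_2'(s)\to0\qquad\text{as }\Lambda\to\infty .
\end{equation}
It holds for $\gB$, for $\gM$ and for their multiples.

\begin{theorem}\label{thm:bdd}
Let $g_1$ and $g_2$ be acceptance functions that are not proportional, and assume \eqref{eq:reg}. There are constants $c,C>0$ and, for arbitrarily large $n$, Ising models on $n$ spins of width at most $C$, in which each spin interacts with at most $C\log n$ others, such that
\[
\tmix(P_{g_2})\le Cn\log n\qquad\text{and}\qquad\tmix(P_{g_1})\ge \frac{cn^2}{\log n}.
\]
\end{theorem}

\begin{remark}
At bounded width every spin flips at a rate bounded away from zero, so a single spin cannot store information. We store it in blocks of $O(\log n)$ spins. The counter is replaced by a front travelling along a line of blocks.
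\end{remark}

\begin{proof}
After the constants of Lemma~\ref{lem:det}, we choose in this order a large constant $L$, a large constant $\Lambda$ and a small constant $\theta\le\theta_0$. Since $\theta$ comes last, the errors $O(\theta)$ in Lemma~\ref{lem:block}(ii) are small compared with every other constant.

There will be $O(N)$ blocks, each of size $k=\lceil100\,\theta^{-2}\log N\rceil$, so $n$ is of order $N\log N$. By Lemma~\ref{lem:block}(i), whp all blocks are $\theta$-regular on $[0,N]$. We work on this event until the coupling at the end of the proof.

\emph{The machine.} Take blocks with averages $y_1,\dots,y_N$, and put $y_0=1$ and $y_{N+1}=0$. Give them the polynomial $Lk\sum_{i=1}^N(y_{i-1}-\frac12)y_i$. It creates the field $L(y_{i-1}+y_{i+1}-\frac12)$ in block $i$. The $k$ spins of block $i$ are the inputs of a detector of their own, with output $z_i$. The line and the detectors form the machine.

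The drift of $y_i$ is always at most $1-y_i$. Choose $L$ so large that, under both rules and as long as terms outside the machine change its fields by at most $\kappa$,
\begin{align}
y_{i-1}\ge0.6\quad&\Longrightarrow\quad\text{drift of }y_i\ge0.99-y_i,\label{eq:up}\\
y_{i-1},\,y_{i+1}\le0.2\quad&\Longrightarrow\quad\text{drift of }y_i\le0.01-y_i.\label{eq:down}
\end{align}
This is possible because a detector adds at most $W_0$ to the field of each input.

\emph{The triggers.} The alarms are $z_i-\delta$ and $-z_i-\delta$ for $1\le i\le N$, and $y_N-\frac12$. Let $K\ge1$ be a constant that bounds, for each machine block, the total absolute value of its coefficients in the alarms.

Introduce trigger blocks $\nu$, with averages $r_\nu$ and associated affine functions $\Phi_\nu$, as follows. For each alarm $\phi$ there is one with $\Phi_\nu=\Lambda\phi$. For each machine block, with average $y$, there is one with $\Phi_\nu=-\Lambda(1+3Ky)$. Arrange the trigger blocks in a tree with degrees at most $3$ and diameter $O(\log N)$, and add the polynomial
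\[
k\sum_\nu r_\nu\Phi_\nu+\Lambda^4k\Big(\frac12\sum_\nu r_\nu^2+\sum_{\text{edges }\{\nu,\nu'\}}r_\nu r_{\nu'}\Big).
\]
The resulting model has bounded width, and each spin interacts with $O(k)$ others. The triggers change the field of a machine spin by at most $4K\Lambda\max_\nu r_\nu$. For large $\Lambda$, therefore,
\begin{equation}\label{eq:small}
\text{Lemma~\ref{lem:det}, \eqref{eq:up} and \eqref{eq:down} apply as long as }\max_\nu r_\nu\le\Lambda^{-2}.
\end{equation}
The field at a spin of trigger block $\nu$ is
\begin{equation}\label{eq:trig}
\Phi_\nu+\Lambda^4\Big(r_\nu\pm\frac1{2k}+\sum_{\nu'\sim\nu}r_{\nu'}\Big).
\end{equation}
The minus sign occurs only if the spin equals $1$, so the bracket is nonnegative. Also $|\Phi_\nu|=O(\Lambda)$. We apply Lemma~\ref{lem:red} with
\[
G=\{r_\nu\ge0.9\text{ for all }\nu\}.
\]

\emph{Slow mixing under $g_1$.} Start with $y_i=0$ for $1\le i\le N$, all detectors at rest, and all triggers $0$. Let $T=(N-1)/10$. Let $t^*$ be the minimum of $T$ and the first time at which some $r_\nu$ exceeds $\Lambda^{-5}$. By Lemma~\ref{lem:det}(i), $|z_i|\le\delta/2$ up to time $t^*$.

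Let $s_i$ be the first time at which $\max_{j\ge i}y_j>0.2$. By \eqref{eq:down}, $y_j\le0.02$ for all $j>i$ up to time $\min\{s_i,t^*\}$. Drifts are at most $1$, so $s_{i+1}\ge\min\{s_i,t^*\}+0.1$. By induction $s_N\ge t^*$, that is, $y_N\le0.2$ before time $t^*$.

It follows that $\Phi_\nu\le-\Lambda\delta/2$ for every $\nu$ before time $t^*$. By \eqref{eq:trig}, all trigger fields are then at most $1-\Lambda\delta/2$. By \eqref{eq:gamma}, the drift of $r_\nu$ is at most $\frac12(\Lambda^{-6}-r_\nu)$ when $\Lambda$ is large. So $r_\nu\le\Lambda^{-6}+O(\theta)<\Lambda^{-5}$ on $[0,t^*]$. Hence $t^*=T$, and $G$ is avoided up to time $T$.

\emph{A trigger block is activated under $g_2$.} Start from any state. We claim that some $r_\nu$ is at least $\Lambda^{-2}$ at some time in $[0,5]$. Suppose not, so that \eqref{eq:small} is in force.

Let $i\le N+1$ be the first index with $y_i(0)<0.7$. By \eqref{eq:up} and induction on $j$, we have $y_j\ge0.6$ on $[0,5]$ for all $j<i$. If $i=N+1$, the alarm $y_N-\frac12$ is positive throughout. If $i\le N$, then
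\[
0.99(1-e^{-t})-O(\theta)\;\le\;y_i(t)\;\le\;1-0.3e^{-t}+O(\theta).
\]
Hence $\int_0^1y_i\le0.82$ and $\int_3^4y_i\ge0.93$, and Lemma~\ref{lem:det}(ii) applies to $z_i$.

In both cases some alarm is nonnegative on an interval of length $\tau$. On this interval its trigger block has nonnegative fields, by \eqref{eq:trig}, and so has drift at least $\gamma_2(0)/2$. Its average rises by at least $\tau\gamma_2(0)/2-\theta>\Lambda^{-2}$. This contradiction proves the claim.

\emph{The activation spreads.} While $r_\nu\ge\Lambda^{-2}/2$, all fields in block $\nu$ and in its neighbours in the tree are at least $\Lambda^2/2-O(\Lambda)$, whatever the machine does. Each of these blocks, with average $r$, then has drift at least $0.99-r$.

Suppose that $r_\nu(s)\ge\Lambda^{-2}$. By Lemma~\ref{lem:block}(ii), $r_\nu$ does not fall below $\Lambda^{-2}/2$ on $[s,N]$, and it is at least $0.9$ on $[s+3,N]$. Its neighbours are at least $\Lambda^{-2}$ at time $s+1$. By induction along the tree, $x(t)\in G$ for all $t\in[t_1,N]$, where $t_1=O(\log n)$ does not depend on the initial state.

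\emph{Coupling inside $G$.} Put $S_v=\sum_{v'}|J_{vv'}|$. On $G$ we have
\[
\begin{array}{lll}
F_v\ge0.9\Lambda^4-O(\Lambda),\qquad & S_v\le4\Lambda^4+O(\Lambda)\qquad & \text{for trigger spins,}\\[3pt]
F_v\le-1.7K\Lambda+O(1), & S_v\le4K\Lambda+O(1) & \text{for machine spins.}
\end{array}
\]
So, for large $\Lambda$, each $F_v$ has constant sign on $G$ and satisfies $|F_v|\ge\max\{\Lambda,S_v/5\}$. By \eqref{eq:gamma} and \eqref{eq:reg}, we may also assume that $|s|\gamma_2'(s)\le1/20$ for almost every $|s|\ge\Lambda$.

Consider coupled copies in states $x,x'\in G$. If $x_v=x'_v$, a disagreement at $v$ is created at rate
\[
\big|\gamma_2(\pm F_v(x))-\gamma_2(\pm F_v(x'))\big|\;\le\;\frac1{4S_v}\sum_{v'}|J_{vv'}|\,\mathbf 1\{x_{v'}\ne x'_{v'}\}.
\]
If $x_v=0$ and $x'_v=1$, an update of $v$ preserves the disagreement with probability
\[
\big|1-g_2(\infty)\big[\gamma_2(F_v(x))+\gamma_2(-F_v(x'))\big]\big|\;\le\;1-g_2(\infty)/2,
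\]
because the square bracket lies in $[0.9,1.1]$. So disagreements are removed at rate at least $1/2$.

Let $\Delta_v(t)$ be the probability that both copies stay in $G$ during $[t_1,t]$ and disagree at $v$ at time $t$. Then
\[
\Delta_v'(t)\le-\tfrac12\Delta_v(t)+\tfrac14\max_{v'}\Delta_{v'}(t),
\]
and hence $\Delta_v(t)\le e^{-(t-t_1)/4}$. Each copy stays in $G$ on $[t_1,N]$ whp. Summing over $v$, the copies agree whp at time $t_1+8\log n$.

Lemma~\ref{lem:red} now gives both bounds, since $nT$ is of order $n^2/\log n$.
\end{proof}

\section{Comparison bounds}\label{sec:upper}

We finish with upper bounds that show how far Theorems~\ref{thm:exp} and~\ref{thm:bdd} could be improved. The arguments are known. Parts (i) and (ii) are standard, and part (iii) is the comparison method of Fill and Kahn \cite{FK}, which is related to the censoring inequality of \cite{PW}. The condition $g_1\le\gB$ excludes near-periodicity. It covers Barker's rule and the lazy Metropolis rule $\gM/2$.

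\begin{proposition}\label{prop:upper}
Let $g_1,g_2$ be acceptance functions, and let $R=\tmix(P_{g_1})/\tmix(P_{g_2})$ for an Ising model of width $w$ on $n\ge2$ spins. There is $C=C(g_1,g_2)$ such that
\begin{itemize}
\item[(i)] $R\le C$ if $g_1=\lambda g_2$ with $\lambda\le1$;
\item[(ii)] $R\le C(1+w)n$ if $g_1\le\gB$;
\item[(iii)] $R\le C\log n$ if $g_1\le\gB$ and all $J_{vv'}\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Here $P_{g_1}^t$ is a binomial mixture of powers of $P_{g_2}$. After $3\tmix(P_{g_2})$ steps, $P_{g_2}$ is within distance $1/8$ of $\pi$. For $t=C\tmix(P_{g_2})$ with $C$ large, the binomial variable is smaller than $3\tmix(P_{g_2})$ with probability at most $1/8$.

For the other parts note that $g_1\ge g_1(1)\gM\ge g_1(1)g_2$.

(ii) The kernel $P_{\gB}$ is an average of orthogonal projections, so $P_{g_1}$ is a positive operator. Its spectral gap is at least $g_1(1)$ times that of $P_{g_2}$. By \cite[Theorems 12.4 and 12.5]{LP},
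\[
R=O\big(\log(4/\min_x\pi(x))\big),\qquad\text{and}\qquad \min_x\pi(x)\ge2^{-n}e^{-nw}.
\]

(iii) Put $g_0=g_1(1)g_2\le g_1$. Both $P_{g_0}$ and $P_{g_1}$ admit order-preserving couplings, since $g_1(r)+g_1(1/r)\le1$ and the model is ferromagnetic. For increasing $f_1,f_2$, comparing the Dirichlet forms edge by edge gives $\langle P_{g_1}f_1,f_2\rangle_\pi\le\langle P_{g_0}f_1,f_2\rangle_\pi$. By telescoping, the same holds for the $t$-th powers.

Take $f_1(x)=\sum_vx_v$ and $f_2=\mathbf 1_{\{\mathbf 1\}}/\pi(\mathbf 1)-\mathbf 1_{\{\mathbf 0\}}/\pi(\mathbf 0)$, where $\mathbf 1$ and $\mathbf 0$ are the constant configurations. Then $\langle P_g^tf_1,f_2\rangle_\pi=P_g^tf_1(\mathbf 1)-P_g^tf_1(\mathbf 0)$. For $g=g_0,g_1$, the order-preserving coupling shows that this quantity lies between $\bar d_g(t)$ and $n\bar d_g(t)$, where
\[
\bar d_g(t)=\max_{x,x'}\|P_g^t(x,\cdot)-P_g^t(x',\cdot)\|_{\rm TV}.
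\]
Hence $\bar d_{g_1}\le n\bar d_{g_0}$. Submultiplicativity of $\bar d_{g_0}$ gives $\tmix(P_{g_1})=O(\tmix(P_{g_0})\log n)$, and (i) completes the proof.
\end{proof}

By (i) and Theorem~\ref{thm:exp}, a rule $g_1\le g_2$ is at most boundedly slower than $g_2$ on all Ising models if and only if it is a lazy version of $g_2$. By (ii), for $g_1\le\gB$ an exponential gap requires exponentially large coefficients, and the ratio $n/\log^2n$ in Theorem~\ref{thm:bdd} is optimal up to the factor $\log^2n$. By (iii), no polynomial gap between Barker's algorithm and lazy Metropolis occurs in ferromagnets. The degrees in Theorem~\ref{thm:bdd} grow logarithmically, and we leave open whether they can be made bounded.

\begin{thebibliography}{99}

\bibitem{AVLR} Agrawal, S., Vats, D., {\L}atuszy\'nski, K., Roberts, G.O.: Optimal scaling of MCMC beyond Metropolis. Adv. Appl. Probab. \textbf{55} (2023). arXiv:2104.02020

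\bibitem{Bar} Barker, A.A.: Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. Aust. J. Phys. \textbf{18}, 119--133 (1965)

\bibitem{DN} Darling, R.W.R., Norris, J.R.: Differential equation approximations for Markov chains. Probab. Surv. \textbf{5}, 37--79 (2008)

\bibitem{DP} Ding, J., Peres, Y.: Sensitivity of mixing times. Electron. Commun. Probab. \textbf{18} (2013)

\bibitem{FK} Fill, J.A., Kahn, J.: Comparison inequalities and fastest-mixing Markov chains. Ann. Appl. Probab. \textbf{23}, 1778--1816 (2013)

\bibitem{FSHS} Frigessi, A., di Stefano, P., Hwang, C.-R., Sheu, S.-J.: Convergence rates of the Gibbs sampler, the Metropolis algorithm and other single-site updating dynamics. J. Roy. Statist. Soc. Ser. B \textbf{55}, 205--219 (1993)

\bibitem{Gla} Glauber, R.J.: Time-dependent statistics of the Ising model. J. Math. Phys. \textbf{4}, 294--307 (1963)

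\bibitem{GLR} Gon\c{c}alves, F.B., {\L}atuszy\'nski, K., Roberts, G.O.: Barker's algorithm for Bayesian inference with intractable likelihoods. Braz. J. Probab. Stat. \textbf{31}, 732--745 (2017)

\bibitem{Her} Hermon, J.: On sensitivity of uniform mixing times. Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{54}, 234--248 (2018)

\bibitem{HK} Hermon, J., Kozma, G.: Sensitivity of mixing times of Cayley graphs. Canad. J. Math. \textbf{76} (2024)

\bibitem{HP} Hermon, J., Peres, Y.: On sensitivity of mixing times and cutoff. Electron. J. Probab. \textbf{23} (2018)

\bibitem{LR} {\L}atuszy\'nski, K., Roberts, G.O.: CLTs and asymptotic variance of time-sampled Markov chains. Methodol. Comput. Appl. Probab. \textbf{15}, 237--247 (2013)

\bibitem{LP} Levin, D.A., Peres, Y.: Markov Chains and Mixing Times, 2nd edn. American Mathematical Society (2017)

\bibitem{Met} Metropolis, N., Rosenbluth, A.W., Rosenbluth, M.N., Teller, A.H., Teller, E.: Equation of state calculations by fast computing machines. J. Chem. Phys. \textbf{21}, 1087--1092 (1953)

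\bibitem{MT} Monien, B., Tscheuschner, T.: On the power of nodes of degree four in the local max-cut problem. In: Algorithms and Complexity (CIAC 2010). Springer (2010)

\bibitem{PW} Peres, Y., Winkler, P.: Can extra updates delay mixing? Comm. Math. Phys. \textbf{323}, 1007--1016 (2013)

\bibitem{Pes} Peskun, P.H.: Optimum Monte-Carlo sampling using Markov chains. Biometrika \textbf{60}, 607--612 (1973)

\bibitem{SY} Sch\"affer, A.A., Yannakakis, M.: Simple local search problems that are hard to solve. SIAM J. Comput. \textbf{20}, 56--87 (1991)

\end{thebibliography}

\end{document}
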